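# The Split Rank of Conic Quadratic Sets with Few Integer Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersen and Jensen determined the effect of one split disjunction on a Lorentz cone. We ask when repeating this operation on a conic quadratic set produces its mixed integer hull. For polytopes the process can fail to terminate with two integer variables. We prove that an absolute constant number of rounds of split cuts suffices for all ellipsoids and paraboloids that have at most five integer variables, or dimension at most six. Both limits are best possible, and the obstruction is the configuration of the 27 lines on a cubic surface. For any single conic quadratic constraint with at most five integer variables, every valid inequality that cuts off a bounded set has finite split rank. These ranks need not be bounded: a half-integral translate of the four-dimensional Lorentz cone, with three integer variables, has infinite split rank.

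## 1 Introduction

Let $L^m$ be the Lorentz cone in $\mathbb R^m$. A real $m\times n$ matrix $A$, a vector $d\in\mathbb R^m$ and an index set $I$ of size $p$ define the sets

$$Q:=\{x\in\mathbb R^n: Ax-d\in L^m\}\quad\text{and}\quad Q_I:=\{x\in Q: x_j\in\mathbb Z\text{ for }j\in I\}.\tag{1}$$

We call $Q$ a *conic quadratic* set. It is *convex quadratic* if it equals $\{F\le 0\}$ for a convex polynomial $F$ of degree at most two. The main examples of convex quadratic sets are ellipsoids and paraboloids.

A split disjunction $\pi^Tx\le\pi_0\vee\pi^Tx\ge\pi_0+1$ has $(\pi,\pi_0)\in\mathbb Z^{n+1}$ with $\pi_j=0$ for $j\notin I$. Andersen and Jensen [1] showed that, when $A$ has full row rank, the convex hull of the points of $Q$ satisfying the disjunction is described by at most one new inequality, the conic quadratic intersection cut. Formulas for ellipsoids and paraboloids are given in [10, 16].

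The present paper asks whether this operation, when repeated, ever finishes. The *split closure* $\mathrm{SC}(K)$ of a closed convex set $K$ is the intersection of these convex hulls over all split disjunctions. For $A$ of full row rank, $\mathrm{SC}(Q)$ is thus obtained by adding all the cuts of [1]. The *rank* of a linear inequality valid for $Q_I$ is the least $k$ for which it holds on $\mathrm{SC}^k(Q)$. The *split rank* of $Q$ is the least $k$ with $\mathrm{SC}^k(Q)=\overline{\mathrm{conv}}(Q_I)$. Either number may be infinite.

We first recall the linear setting. Cook, Kannan and Schrijver [8] found a polytope with two integer variables and infinite split rank. When all variables are integer, the split rank of a rational polyhedron is at most two in the plane [2], and is unbounded already in dimension three [6]. Bhardwaj and Narayanan [4] recently bounded it by a polynomial in the encoding length. Basu, Cornuéjols and Margot [3] and Del Pia [12] characterized inequalities of finite rank for rational polyhedra, in terms of splits that partition the tight integer points.

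For a pure integer ellipsoid, Dadush, Dey and Vielma showed that the split closure is finitely generated but need not be polyhedral [10]. Their theorem on Chvátal–Gomory closures [11] implies that its split rank is finite, with a bound that depends on the data. We know of no earlier result on termination for the sets (1) with two or more general integer variables and a continuous variable.

Our results are the following.

- (Bounded split rank). There is an absolute constant $\kappa$ such that every ellipsoid and every paraboloid with $p\le5$ or $n\le 6$ has split rank at most $\kappa$. Under the same condition on $p$ or $n$, the bound holds for every convex quadratic set whose lineality space is rational.

The bound is independent of the data, which may be irrational. For $p\le5$ it is also independent of the number of continuous variables. Our proof uses compactness and does not give a value for $\kappa$. For the epigraph of a strictly convex quadratic function of $p\le5$ integer variables we obtain the explicit bound $p(p+1)/2$.

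A weaker statement holds for all sets (1).

- (Finite rank of inequalities). If $p\le5$ or $n\le6$, then every valid inequality that cuts off a bounded part of $Q$ has finite rank.

Two examples show that these statements are sharp.

- (Six integer variables). For $p=6$ and $n=7$ there are an ellipsoid, a paraboloid and a cone of the form (1), with rational data, for which a valid inequality cutting off a bounded set has infinite rank. For $p=n=7$ the split ranks of ellipsoids are unbounded.

- (Lorentz cones). The cone $\{(x,z)\in\mathbb R^3\times\mathbb R:(x_1-\frac12,x_2,x_3,z)\in L^4\}$, with $x$ integer, has infinite split rank.

The number five comes from a theorem of Erdahl [15] on quadratic polynomials that are nonnegative on $\mathbb Z^p$. Wei, Xu and Yu [20], answering a question of Burer and Letchford [5], used that theorem to show that quadratic split inequalities describe the closed convex hull of the points $(x,xx^T)$, $x\in\mathbb Z^p$, exactly when $p\le5$. Their result concerns a lifted space and involves no iteration. We combine Erdahl's theorem with the partition idea of [3, 12] and with a limit argument modelled on the convergence proofs of [13, 17]. The main difficulty is uniformity. Along a sequence of ellipsoids the lattice may degenerate at several scales, and lattice points may come arbitrarily close to the part that is to be cut off.

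In Sect. 2 we reduce the upper bounds to a one-parameter family of convex sets. In Sect. 3 we describe the limit of a hypothetical sequence of counterexamples, and in Sect. 4 we prove the upper bounds. The two examples are given in Sect. 5 and Sect. 6.

## 2 Reduction to standard instances

A *mixed lattice* $X$ in an $n$-dimensional affine space is the image of $\mathbb Z^p\times\mathbb R^{n-p}$ under an affine bijection. An affine function is *integral* if it takes integer values on $X$. For a closed convex set $K$ and an integral function $u$, put $K^u:=\mathrm{conv}(K\setminus\{0<u<1\})$, so that $\mathrm{SC}(K)=\bigcap_uK^u$. These sets are closed, because nonempty parallel sections of $K$ have the same recession cone [18, Corollary 9.8.1]. Note that $u>0$ on $K$ implies $u\ge1$ on $\mathrm{SC}(K)$.

The next lemma collects known facts and is proved in the appendix. Part (ii) is a case of the hereditary property [9], and part (iii) comes from [7].

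**Lemma 2.1** *Let $K$ be closed and convex.*

*(i) Let $K^*$ be a closed convex set in a space with a mixed lattice $X^*$. Let $\rho:K\to K^*$ be affine, and suppose that $u^*\circ\rho$ is the restriction of an integral function whenever $u^*$ is integral. Then $\rho(\mathrm{SC}^k(K))\subseteq\mathrm{SC}^k(K^*)$ for all $k$.*

*(ii) Let $u$ be integral and nonconstant, with $u\ge0$ on $K$, and suppose $H:=\{u=0\}$ meets $X$. Then $\mathrm{SC}^k(K)\cap H\subseteq\mathrm{SC}^k(K\cap H)$, where the right side refers to the mixed lattice $X\cap H$.*

*(iii) If $K$ is compact and disjoint from $X$, then $\mathrm{SC}^k(K)=\emptyset$ for some $k$ depending only on $p$.*

For the induction we need sets that are quadratic only near the part to be cut off.

**Definition 2.2** An *instance* is a triple $(K,X,h)$ consisting of a closed convex set, a mixed lattice and an affine function, such that $h\ge0$ on $K\cap X$ and the following holds. There are $\gamma\ge0$ and a conic quadratic set $Q$ such that $h\ge-\gamma$ on $K$, and

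$$K\cap\{h\le\gamma\}=Q\cap\{h\le\gamma\}\ \text{ is compact.}$$

The instance is *elliptic* if $Q$ can be chosen convex quadratic. Its *dimension* is that of the ambient space, and its *rank* is the least $k$ with $h\ge0$ on $\mathrm{SC}^k(K)$.

Let $Q$ be a closed convex set with an interior point $x_0$ satisfying $h(x_0)<\gamma$. The *extension of $Q$ above $\gamma$* is the intersection of the half-spaces that support $Q$ at points with $h<\gamma$.

The extension agrees with $Q$ on $\{h\le\gamma\}$. Indeed, if $x\notin Q$ and $h(x)\le\gamma$, then the segment from $x_0$ to $x$ leaves $Q$ at a point with $h<\gamma$, and a half-space supporting $Q$ there excludes $x$. Since support is a local property, the extension contains every convex set that agrees with $Q$ on $\{h\le\gamma\}$.

For $0\le a\le4$ define

$$Q_a:=\{(y,z)\in\mathbb R^{n-1}\times\mathbb R: z\ge0,\ |y|^2\le az+(4-2a)z^2\},\qquad C_a:=Q_a\cap\{z\le2\}.$$

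For $n\ge2$, the set $Q_a$ is a cone if $a=0$, is strictly convex if $a>0$, and is convex quadratic if $a\ge2$. Put $h:=z-1$, and let $K_a$ be the extension of $Q_a$ above $1$. By rotational symmetry, membership in $K_a$ is a condition on $(|y|,z)$ that is independent of $n\ge2$ and is preserved when $|y|$ decreases. We use the same condition for $n=1$. An instance $(K_a,X,z-1)$ is called *standard*.

An instance with $h\ge0$ on $K$ has rank zero, and one with $h<0$ on $K$ is covered by Lemma 2.1(iii). The remaining ones are handled by the following reduction, also proved in the appendix.

**Lemma 2.3** *Consider an instance of dimension $n$ with $p$ integer variables, in which $h$ takes both negative and nonnegative values on $K$. There is a standard instance of dimension at most $\min(n,p+1)$ whose rank is at least as large. If the given instance is elliptic, one can take $a\ge2$.*

Let $\mathcal E_r$ be the closed pointed cone of polynomials of degree at most two that are nonnegative on $\mathbb Z^r$. Erdahl described its extreme rays and showed that there are no perfect Delaunay polytopes in dimensions two to five. We use these results in the following combined form (see also [14, Sect. 1 and Theorem 7]).

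**Theorem 2.4** (Erdahl [15]) *Let $1\le r\le5$. If $f$ spans an extreme ray of $\mathcal E_r$ and its integer zeros affinely span $\mathbb R^r$, then $f$ is a positive multiple of $u(u-1)$ for an integral function $u$.*

**Corollary 2.5** *Let $r\le5$, let $f\in\mathcal E_r$ be strictly convex, and let $Z$ be its set of integer zeros.*

*(i) If $Z$ affinely spans $\mathbb R^r$, then $f=\sum_{j=1}^N\lambda_ju^j(u^j-1)$ with $\lambda_j>0$, integral functions $u^j$ and $N\le r(r+1)/2$.*

*(ii) There are integral functions $u^1,\dots,u^N$ that map $Z$ injectively into $\{0,1\}^N$.*

*Proof.* (i) The members of $\mathcal E_r$ vanishing on $Z$ form a face of dimension at most $\binom{r+2}2-(r+1)$. By Carathéodory's theorem, $f$ is a sum of at most that many generators of extreme rays of this face. Theorem 2.4 applies to each of them.

(ii) We may assume $|Z|\ge2$. Apply (i) in the affine hull of $Z$, whose integral functions extend to $\mathbb R^r$. Each summand is nonnegative on the lattice, so it vanishes on $Z$. Strict convexity makes $(u^1,\dots,u^N)$ injective on the affine hull. $\square$

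The main case to which everything reduces is the following.

**Proposition 2.6** *Let $n\le6$. Every instance of dimension $n$ has finite rank, and the elliptic instances of dimension $n$ have bounded rank.*

## 3 Describing the limit of a sequence of instances

Suppose Proposition 2.6 is false, and let $n$ be the smallest dimension in which it fails. In dimension at most one we have $\mathrm{SC}(K)=\mathrm{conv}(K\cap X)$, so $2\le n\le6$.

By Lemma 2.3 there are standard instances $(K_i,X_i,h_i)$ of dimension $n$, with parameters $a_i$, whose ranks tend to infinity or are infinite. Moreover, either all $a_i\ge2$, or the sequence is *constant*. In the constant case we make all choices below independently of $i$. The instances of lower dimension that we construct will therefore be elliptic or independent of $i$, and so have bounded rank by the minimality of $n$.

Statements involving $i$ are meant for all sufficiently large $i$. We say that a sequence of inequalities $g_i\ge0$ is *derivable* if there is a fixed $k$ such that $g_i\ge0$ on $\mathrm{SC}^k(K_i)$. We will obtain a contradiction by showing that $h_i\ge0$ is derivable.

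**Coordinates.** Passing to a subsequence, we may assume that $p$ is fixed and $a_i\to a$. The gradients of the integral functions of $X_i$ form a lattice. By Hermite's theorem [19, Sect. 6.2], it has a basis for which the product of the lengths is at most a constant times the determinant. Normalize these vectors and add an orthonormal basis of their orthogonal complement. The matrices with these rows have determinants bounded away from zero, so along a subsequence they converge to an invertible matrix. We apply the $i$th matrix to the $i$th instance.

Let $Q_i$ and $C_i$ be the images of $Q_{a_i}$ and $C_{a_i}$. Then

$$C_i=K_i\cap\{h_i\le1\}\subseteq Q_i\subseteq K_i.$$

Also $h_i\to h$, and $C_i$ converges in the Hausdorff metric to an invertible linear image $C$ of $C_a$.

Now $X_i=X_{i1}\times\dots\times X_{in}$. Each factor is either a coset of $s_{ij}\mathbb Z$ with $s_{ij}>0$, or equal to $\mathbb R$, in which case we put $s_{ij}=0$. We may assume $s_{ij}\to s_j\in[0,\infty]$. Write $x=(x',x'')$, where $x'\in\mathbb R^r$ collects the coordinates with $s_j>0$, and correspondingly $X_i=X_i'\times X_i''$.

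The distance from $0$ to $X_{ij}$ is bounded. Otherwise infinitely many $C_i$ would lie strictly inside a split, and those instances would have rank at most one. So along a subsequence each factor of $X_i'$ converges, to a coset of $s_j\mathbb Z$ if $s_j<\infty$ and to a single point if $s_j=\infty$. Hence $X_i$ converges to

$$X:=X'\times\mathbb R^{n-r},\qquad\text{with }X'\text{ discrete.}$$

Since $h_i\ge0$ on $C_i\cap X_i$, we have

$$h\ge0\quad\text{on }X\cap\operatorname{int}C.\tag{2}$$

In particular $r\ge1$.

The *fiber* of a point $v\in X$ is $W:=\{x:x'=v'\}$. Given $v$, let $v_i'$ be the point of $X_i'$ nearest to $v'$, and put $W_i:=\{x:x'=v_i'\}$. Points of $X_i$ that converge to a point of $W$ eventually lie in $W_i$.

We also call an affine function $u$ *integral* if it takes integer values on this limit set $X$. We use two properties of such functions.

- Such a function depends only on $x'$. It is the limit of functions $u_i$ of $x'$ that are integral for $X_i$: round its $j$th coefficient to a multiple of $1/s_{ij}$ and adjust the constant. If $u=0$ on $W$, then $u_i=0$ on $W_i$.
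- An affine function that vanishes on a nonempty set of fibers is a limit of positive multiples of integral functions vanishing on those fibers. This is the density of rational points in a rational subspace.

**The limit of the closures.** For an affine function $f$ put $\|f\|:=\sup_x|f(x)|/(1+|x|)$. We have $0\in K_i$ and $h_i(0)=-1$, and the sets $C_i$ are uniformly bounded. By convexity there is a constant $R$ with

$$1+|x|\le R\,(h_i(x)+2)\quad\text{for }x\in K_i.\tag{3}$$

Put $\theta:=1/(4R)$. Since $\|h_i-h\|\le\theta$, it follows that

$$x\in K_i\ \text{ and }\ h(x)\le\theta(1+|x|)\quad\Longrightarrow\quad1+|x|\le1/\theta.\tag{4}$$

By a diagonal argument we may assume that, for every $k$, the sets $\mathrm{SC}^k(K_i)$ converge in the sense of Painlevé and Kuratowski to a closed convex set $D_k$, possibly empty. Define

$$D:=\bigcap_kD_k\qquad\text{and}\qquad E:=\{x\in D\cap X:1+|x|\le1/\theta\}.$$

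Then $D\cap\{h<1\}\subseteq C$. The set $E$ is compact and meets finitely many fibers.

**Lemma 3.1** *Let $Z_i\subseteq K_i$ be uniformly bounded sets. Suppose no limit of points $x_i\in Z_i$, taken along a subsequence, lies in $D$. Then $Z_i\cap\mathrm{SC}^k(K_i)=\emptyset$ for some fixed $k$.*

*Proof.* Otherwise there are $i_1<i_2<\cdots$ and points $x_k\in Z_{i_k}\cap\mathrm{SC}^k(K_{i_k})$. An accumulation point of these belongs to every $D_k$. $\square$

**Lemma 3.2** *Every extreme point of $D$ lies in $X$. If $\|f-h\|<\theta$ and $f\ge0$ on $E$, then $f\ge0$ on $D$ and $D\cap\{f=0\}=\mathrm{conv}(E\cap\{f=0\})$.*

*Proof.* Let $x\in D\setminus X$, and choose an integral $u$ with $0<u(x)<1$. Fix $k$ and take $x_i\in\mathrm{SC}^{k+1}(K_i)$ converging to $x$. Then

$$x_i=(1-u_i(x_i))\,x_i^0+u_i(x_i)\,x_i^1,$$

where $x_i^0,x_i^1\in\mathrm{SC}^k(K_i)$ satisfy $u_i(x_i^0)=0$ and $u_i(x_i^1)=1$. Since $h_i\ge-1$ on $K_i$, the values $h_i(x_i^0)$ and $h_i(x_i^1)$ are bounded above independently of $k$. By (3), the points are bounded as well. Letting first $i$ and then $k$ tend to infinity along subsequences, we find that $x$ lies strictly between two points of $D$. So $x$ is not extreme.

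By (4), points of $D\cap\{f\le0\}$ satisfy $1+|x|\le1/\theta$. If this set is nonempty, the minimizers of $f$ on $D$ form a compact face of $D$. The extreme points of this face lie in $E$, which gives the second assertion. $\square$

We next show that a fiber tangent to $C$ can be placed in a face of a bounded number of closures. This is the step that does not extend to varying cones.

**Lemma 3.3** *Let $v\in C\cap X$ with $h(v)\le0$, and suppose its fiber $W$ misses $\operatorname{int}C$. There is a nonconstant integral function $u$ vanishing on $W$ such that, with $H_i:=\{u_i=0\}$,*

*(i) $u_i\ge0$ is derivable,*

*(ii) $K_i\cap H_i=Q_i\cap H_i$, and this set is compact, and*

*(iii) the points of $K_i\cap H_i\cap X_i$, if there are any, converge to $v$.*

*Proof.* There is a nonconstant affine function $t$ with $t=0$ on $W$ and $t\ge0$ on $C$. Put

$$Y:=\big((C\cap X)\setminus\{v\}\big)\cup\big(C\cap\{h=1\}\big).$$

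If $a>0$, strict convexity gives $C\cap\{t=0\}=\{v\}$. Then $v$ is isolated in $C\cap X$, so $Y$ is compact, and $t>0$ on $Y$.

If $a=0$, the sequence is constant, so $h\ge0$ on $C\cap X$ and $h(v)=0$. Now $C\cap\{t=0\}$ is a segment of the generator through $v$. The fiber $W$ does not contain the apex, so it meets $C$ only in $v$, and again $Y$ is compact. Choose an affine function $t_1$ that vanishes on $W$ and increases along the generator. The points of $Y\cap\{t=0\}$ lie beyond $v$, so $t_1>0$ on them. Hence $t+\lambda t_1>0$ on $Y$ for small $\lambda>0$.

In both cases, approximation gives a nonconstant integral $u$ vanishing on $W$, and $\varepsilon>0$ with $u>\varepsilon$ on $Y$. The convex set $K_i\cap\{u_i\le\varepsilon\}$ contains points near $v$ and no point with $h_i=1$. It is therefore contained in $C_i$. This proves (ii). It also proves (iii), because $C\cap X\cap\{u=0\}=\{v\}$.

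It follows too that $D\cap\{u\le0\}\subseteq C$. If $u$ were negative somewhere on $D$, it would be negative at an extreme point of $D$. That point would lie in $C\cap X$, where $u\ge0$. Hence $u\ge0$ on $D$. Lemma 3.1, applied to $K_i\cap\{u_i\le-1\}$, gives $u_i>-1$ after a bounded number of rounds. One more round gives (i). $\square$

**Corollary 3.4** *We have $h\ge0$ on $D$.*

*Proof.* Otherwise Lemma 3.2 gives $v\in E$ with $h(v)<0$. Its fiber misses $\operatorname{int}C$, since a segment from $v$ to an interior point of $C$ in that fiber would contradict (2). Take $u$ from Lemma 3.3. By part (iii), the points of $K_i\cap H_i\cap X_i$ have $h_i<0$, so there are none. Lemma 2.1(ii) and (iii) then give $u_i>0$, and hence $u_i\ge1$, after a bounded number of rounds. Thus $u\ge1$ on $D$, contradicting $u(v)=0$. $\square$

**Lemma 3.5** *Let $u$ be a nonconstant integral function that vanishes on a fiber, and suppose $u_i\ge0$ is derivable. Let $g_i\to g$, where $\|g-h\|<\theta$ and $g>0$ on $D\cap\{u\ge1\}$. If $g_i\ge0$ has bounded rank for $K_i\cap\{u_i=0\}$, then $g_i\ge0$ is derivable.*

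*Proof.* By Lemma 2.1(ii), we have $g_i\ge0$ on $\mathrm{SC}^k(K_i)\cap\{u_i\le0\}$ for some fixed $k$. The sets $K_i\cap\{u_i\ge1,\ g_i\le0\}$ are uniformly bounded by (4), and Lemma 3.1 removes them in a bounded number of rounds. The disjunction given by $u_i$ now yields $g_i\ge0$. $\square$

## 4 Bounding the rank

We now complete the proof of Proposition 2.6 and derive Theorem 4.5 from it.

Let $M:=E\cap\{h=0\}$, and let $M'$ be the finite set $\{x':x\in M\}$. If $M$ is empty, then $h>0$ on $D$, and $h_i\ge0$ is derivable by (4) and Lemma 3.1. So assume $M\ne\emptyset$. On the part of $E$ with $x'\notin M'$, the function $h$ is bounded below by a positive constant.

**Lemma 4.1** *If $h$ does not depend on $x''$, then $h_i\ge0$ is derivable.*

*Proof.* Here $h$ vanishes on the fibers over $M'$. Choose an integral $u$ vanishing on them and $\lambda>0$ with $\lambda u$ so close to $h$ that $\|\lambda u-h\|<\theta$, that $u$ is nonconstant, and that $u\ge0$ on $E$. Lemma 3.2 gives $u\ge0$ on $D$. By (4) and Lemma 3.1, we have $u_i>-1$ after a bounded number of rounds, so $u_i\ge0$ is derivable.

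Since $D\cap\{h=0\}=\mathrm{conv}(M)$, we have $h>0$ on $D\cap\{u\ge1\}$. Restricting the $i$th instance to $\{u_i=0\}$ gives an instance of dimension $n-1$, so Lemma 3.5 applies. $\square$

From now on $h$ depends on $x''$. In particular $r\le n-1\le5$.

**Lemma 4.2** *No point of $X\cap\{h=0\}$ is interior to $C$, and each fiber contains at most one point of $C\cap\{h=0\}$. There are integral functions $u^1,\dots,u^N$ that map $M'$ injectively into $\{0,1\}^N$.*

*Proof.* From a point of $X\cap\{h=0\}$ interior to $C$ we could move within its fiber and violate (2). This proves the first claim.

Let $B:=C\cap\{h=0\}$. If $a=4$, then $B$ is a point and the other claims are trivial. Otherwise $B$ is an ellipsoid whose relative interior lies in $\operatorname{int}C$ and therefore misses $X$. The second claim follows from the strict convexity of $B$.

The map $x\mapsto x'$ sends $\{h=0\}$ onto $\mathbb R^r$. So it sends $B$ to a full-dimensional ellipsoid, which contains $M'$ and has no point of $X'$ in its interior. Apply Corollary 2.5(ii) to the polynomial defining this ellipsoid, restricted to the affine hull of $X'$. $\square$

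For $\sigma\in\{0,1\}^N$ put

$$w^\sigma:=\sum_{\sigma_j=0}u^j+\sum_{\sigma_j=1}(1-u^j),$$

and define $w_i^\sigma$ in the same way from the $u_i^j$. Let $\alpha>0$. If $f+\alpha u\ge0$ and $f+\alpha(1-u)\ge0$ hold on a set and $u$ is integral, then $f\ge0$ holds on its split closure. Applying this $N$ times, we see that it suffices to derive $h_i+\alpha w_i^\sigma\ge0$ for every $\sigma$.

Take $\alpha$ so small that, for all $\sigma$, we have $\|\alpha w^\sigma\|<\theta/2$, and $h+\alpha w^\sigma>0$ on the part of $E$ with $x'\notin M'$. Fix $\sigma$ and write

$$g:=h+\alpha w^\sigma,\qquad g_i:=h_i+\alpha w_i^\sigma.$$

On $M'$ the function $w^\sigma$ is nonnegative and has at most one zero. If it has none, then $g>0$ on $E$, hence on $D$, and $g_i\ge0$ is derivable by Lemma 3.1.

Otherwise let $v\in M$ satisfy $w^\sigma(v)=0$, and let $W$ be its fiber. Then $g=h$ on $W$, and $g_i=h_i$ on $W_i$. Also $g>0$ on the compact set $E\setminus W$. So there is $c>0$ with $c(1+|v'|)<\theta/2$ such that $g(x)\ge c|x'-v'|$ on $E$. Applying Lemma 3.2 to $g-e^T(x'-v')$ for all $|e|\le c$, we get

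$$g(x)\ge c\,|x'-v'|\quad\text{for }x\in D.\tag{5}$$

This margin allows one round of cuts to remove a bounded tilt from any inequality near $g$.

**Lemma 4.3** *For every $\beta>0$ there are $\eta>0$ and $k$ such that the following holds for all large $i$ and all $j\ge k$. If $\|f-g\|\le\eta$, $|\mu|\le\beta$, and $f+\mu^T(x'-v_i')\ge0$ on $\mathrm{SC}^j(K_i)$, then $f\ge0$ on $\mathrm{SC}^{j+1}(K_i)$.*

*Proof.* Choose a finite set $\mathcal U$ of nonconstant integral functions $u=\delta^T(x'-v')$ such that every vector of length at most $\beta+c$ has distance less than $c/4$ from one of the rays $\mathbb R_+\delta$. By compactness, the same holds for the gradients $\delta_i$ of the functions $u_i=\delta_i^T(x'-v_i')$.

Take $\eta<\theta/4$ with $2\eta/\theta<c/|\delta|$ for all these $\delta$. For $u\in\mathcal U$ consider

$$Z_i:=\{x\in K_i: u_i(x)\ge1,\ \ g(x)\le\tfrac c2|x'-v_i'|+\eta(1+|x|)\}.$$

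By (4), its points satisfy $1+|x|\le1/\theta$. By (5), a limit point $x\in D$ would satisfy both $g(x)\le2\eta/\theta$ and $g(x)\ge c/|\delta|$, which is impossible. Lemma 3.1 therefore gives $k$ such that

$$f+e^T(x'-v_i')>0\quad\text{on }\mathrm{SC}^k(K_i)\cap\{u_i\ge1\}\tag{6}$$

whenever $u\in\mathcal U$, $\|f-g\|\le\eta$ and $|e|\le c/2$.

Now let $f$ and $\mu$ be as in the statement, and let $\bar x\in\mathrm{SC}^{j+1}(K_i)$. Choose $e_0$ of length $c/4$ with $e_0^T(\bar x'-v_i')=-\frac c4|\bar x'-v_i'|$. For some $u\in\mathcal U$ we can write $\mu-e_0=\lambda\delta_i+e_1$ with $\lambda\ge0$ and $|e_1|\le c/4$. With $e:=e_0+e_1$, the hypothesis reads

$$f+e^T(x'-v_i')+\lambda u_i\ge0\quad\text{on }\mathrm{SC}^j(K_i).$$

Thus $f+e^T(x'-v_i')\ge0$ holds on the part of $\mathrm{SC}^j(K_i)$ with $u_i\le0$. By (6) it also holds on the part with $u_i\ge1$. So it holds at $\bar x$, and $f(\bar x)\ge-e^T(\bar x'-v_i')\ge0$. $\square$

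**Proposition 4.4** *The inequality $g_i\ge0$ is derivable.*

*Proof.* Suppose first that $W$ misses $\operatorname{int}C$, and take $u$ and $H_i$ from Lemma 3.3. The points of $K_i\cap H_i\cap X_i$ converge to $v$, so they lie in $W_i$, where $g_i=h_i$. Together with Lemma 3.3(ii), this shows that $(K_i\cap H_i,X_i\cap H_i,g_i)$ is an instance of dimension $n-1$. By (5), we have $g>0$ on $D\cap\{u\ge1\}$. Lemma 3.5 now applies.

Suppose next that $W$ meets $\operatorname{int}C$. Then the sets $K_i$ contain balls of a fixed radius whose centers are bounded and lie in $W_i$. Let $\|f-g\|\le1$ and $f\ge0$ on $K_i\cap W_i$. Lagrangian duality gives $\mu$ with $f+\mu^T(x'-v_i')\ge0$ on $K_i$. Evaluating on the ball gives $|\mu|\le\beta$ for a constant $\beta>0$. Take $\eta\le1$ and $k$ from Lemma 4.3 for this $\beta$. Then

$$\|f-g\|\le\eta\ \text{ and }\ f\ge0\text{ on }K_i\cap W_i\quad\Longrightarrow\quad f\ge0\text{ on }\mathrm{SC}^{k+1}(K_i).\tag{7}$$

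Let $-\gamma_i$ be the minimum of $h_i$ on $K_i\cap W_i$. For indices with $\gamma_i\le0$ we apply (7) to $g_i$. This settles the constant case, in which $W\subseteq X$. Consider the remaining indices, assuming there are infinitely many.

By (2) and Lemma 4.2, the only point of $C\cap W$ with $h\le0$ is $v$. Hence $\gamma_i\to0$, and the sets $K_i\cap W_i\cap\{h_i\le\gamma_i\}$ shrink to $v$. Let $K_i^*$ be the extension of $K_i\cap W_i$ above $\gamma_i$, formed inside $W_i$. Then $(K_i^*,X_i\cap W_i,h_i)$ is an elliptic instance of dimension $n-r<n$. Its rank is at most some constant $k^*$.

Write the inequalities defining $K_i^*$ as $f\ge0$, where $f$ is a function of $x''$ whose gradient has the same length as that of $h|_W$. Any limit of such functions supports $C\cap W$ at $v$. The boundary of $C$ is smooth at $v$, and $W$ is not tangent to it, so this limit must be $h|_W$. Hence all these functions converge uniformly to $h|_W$.

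We now project onto $W_i$ in a way that respects the lattice. Since $g$ depends on $x''$, there is a matrix $T$ such that

$$\rho(x):=\big(v',\ x''+T(x'-v')\big)$$

satisfies $g\circ\rho=g$. The groups $G_i:=X_i''-X_i''$ become dense, and the numbers $1/s_{ij}$ belonging to the coordinates of $x'$ are bounded. So there are matrices $T_i\to T$ whose $j$th columns lie in $s_{ij}^{-1}G_i$. The map

$$\rho_i(x):=\big(v_i',\ x''+T_i(x'-v_i')\big)$$

fixes $W_i$ pointwise and sends $X_i$ into $X_i\cap W_i$.

For the functions $f$ defining $K_i^*$, the compositions $f\circ\rho_i$ converge uniformly to $h\circ\rho=g$. They are nonnegative on $K_i\cap W_i$, so (7) gives $\rho_i(\mathrm{SC}^{k+1}(K_i))\subseteq K_i^*$. By Lemma 2.1(i),

$$h_i\circ\rho_i\ge0\quad\text{on }\mathrm{SC}^{k+1+k^*}(K_i).$$

Finally, $h_i\circ\rho_i$ agrees with $g_i$ on $W_i$ and converges to $g$. It therefore equals $g_i+\mu_i^T(x'-v_i')$ with $\mu_i\to0$. Lemma 4.3 gives $g_i\ge0$ one round later. $\square$

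Thus $h_i\ge0$ is derivable in every case. This contradiction proves Proposition 2.6. We return to the sets (1).

**Theorem 4.5** *There is an absolute constant $\kappa$ such that the following holds for every conic quadratic set $Q$ with $p\le5$ or $n\le6$.*

*(i) If $h\ge0$ is valid for $Q_I$ and $Q\cap\{h<0\}$ is bounded, then $h\ge0$ has finite rank.*

*(ii) If $Q$ is convex quadratic and its lineality space is rational, then $\mathrm{SC}^\kappa(Q)=\overline{\mathrm{conv}}(Q_I)$.*

*Proof.* By Lemma 2.1(iii), Lemma 2.3 and Proposition 2.6, all instances with $p\le5$ or $n\le6$ have finite rank, and the elliptic ones have rank at most some constant $\kappa$. In (i) we may assume that $Q\cap\{h<0\}$ is nonempty. Then all sublevel sets of $h$ on $Q$ are compact, so $Q$ and $h$ define an instance.

For (ii), suppose first that $Q$ contains no line. If $Q$ is compact, every valid inequality defines an elliptic instance. Otherwise $Q$ is a paraboloid (a half-line if $n=1$), and its recession cone is a ray. Since $Q$ contains arbitrarily large balls and their translates along this ray, a valid $h$ cannot decrease along it. Choose $h_1\ge0$ on $Q$ that increases along the ray. For each $\varepsilon>0$, the function $h+\varepsilon h_1$ defines an elliptic instance and is therefore nonnegative on $\mathrm{SC}^\kappa(Q)$. Now let $\varepsilon\to0$.

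In general, let $\rho$ be the quotient map by the lineality space $\mathcal L$. As $\mathcal L$ is rational, $\rho$ maps the mixed integer points onto a mixed lattice with at most $p$ integer variables. Lemma 2.1(i) and the case just treated give $\mathrm{SC}^\kappa(Q)\subseteq\overline{\mathrm{conv}(Q_I)+\mathcal L}$. The space $\mathcal L$ is spanned by integer vectors, and translation by these preserves $Q_I$. Hence the right side is $\overline{\mathrm{conv}}(Q_I)$. $\square$

For epigraphs, Erdahl's theorem gives a bound directly.

**Proposition 4.6** *Let $f$ be a strictly convex quadratic function on $\mathbb R^p$, where $p\le5$. The set $Q=\{(x,z):z\ge f(x)\}$, with $x$ integer and $z$ continuous, has split rank at most $p(p+1)/2$.*

*Proof.* The full-dimensional Delaunay cells of $f$ cover $\mathbb R^p$. So the mixed integer hull is described by the inequalities $z\ge\ell(x)$ for which $f-\ell\in\mathcal E_p$ has affinely spanning integer zeros. By Corollary 2.5(i), we have $f=\ell+\sum_{j=1}^N\lambda_ju^j(u^j-1)$ with $N\le p(p+1)/2$.

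Let $f_k$ arise from this expression by replacing the first $k$ terms of the sum by their positive parts. Then $f_k$ is convex and agrees with $f_{k-1}$ outside $\{0<u^k<1\}$. By induction, $z\ge f_k(x)$ holds on $\mathrm{SC}^k(Q)$. Since $f_N\ge\ell$, the result follows. $\square$

## 5 Six integer variables

We work in the hyperplane

$$V:=\Big\{(x_0,\dots,x_6)\in\mathbb R^7: 3x_0-\sum_{j=1}^6x_j=1\Big\}.$$

The coordinates $x_0,\dots,x_5$ identify $V$ with $\mathbb R^6$ and its integer points with $\mathbb Z^6$. Put

$$c:=(1,\tfrac13,\dots,\tfrac13),\qquad\varphi(x):=\tfrac14+\tfrac34\Big(\sum_{j=1}^6x_j^2-x_0^2\Big).$$

For $c+y\in V$, the Cauchy–Schwarz inequality gives

$$\varphi(c+y)=\tfrac34\Big(\sum_{j\ge1}y_j^2-y_0^2\Big)\ge\tfrac14\sum_{j\ge1}y_j^2.$$

So $\varphi$ is a rational positive definite form centered at $c$. At an integer point of $V$, the number $\sum_{j\ge1}x_j^2-x_0^2$ is odd and at least $-\frac13$. Hence $\varphi\ge1$ there.

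Let $e_0,\dots,e_6$ be the unit vectors. We have $\varphi=1$ on the set $M$ of the 27 points

$$a_j:=-e_j,\qquad b_j:=2e_0+\sum_{l\ge1,\ l\ne j}e_l,\qquad c_{jk}:=e_0+e_j+e_k\qquad(1\le j,k\le6,\ j\ne k).$$

These are the classes of the lines on a cubic surface, and the vertices of the Delaunay polytope of the lattice $E_6$. The following properties are classical.

**Lemma 5.1** *Every point of $M$ belongs to a triple in $M$ with centroid $c$. An affine function on $V$ that maps $M$ into $\{0,1\}$ is constant.*

*Proof.* The first claim follows from $a_j+b_k+c_{jk}=3c$.

An affine function on $V$ can be written as $u=\lambda x_0-\sum_{j\ge1}\varepsilon_jx_j$. Then $u(a_j)=\varepsilon_j$ and $u(c_{jk})=\lambda-\varepsilon_j-\varepsilon_k$. If two of the $\varepsilon_j$ were $0$ and two were $1$, then $u$ would take three values on $M$. So, replacing $u$ by $1-u$ if necessary and renumbering, we have $\varepsilon_1=\dots=\varepsilon_5=0$. Now $u(c_{12})=\lambda$ and $u(b_6)=2\lambda$ force $\lambda=0$. Then $u(c_{16})=-\varepsilon_6$ forces $\varepsilon_6=0$. $\square$

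**Theorem 5.2** *Let $Q\subseteq V\times\mathbb R$ be one of the sets*

$$\{\varphi(x)+(z-1)^2\le2\},\qquad\{\varphi(x)\le z+1\},\qquad\{\sqrt{\varphi(x)}\le z+1\}.$$

*With $x$ integer and $z$ continuous, the inequality $z\ge0$ is valid, cuts off a bounded set, and has infinite rank. If $4^kz$ is also required to be integer, its rank exceeds $k$.*

*Proof.* Validity follows from $\varphi\ge1$, and boundedness from positive definiteness. Each of the three sets contains $M\times\{0\}$ and $(c,-\frac14)$. We argue as in [8].

Suppose a closed convex set $K$ contains $M\times\{0\}$ and $(c,-\varepsilon)$, and let $u$ be integral. We claim that $(c,-\varepsilon/4)\in K^u$. Since $K^u$ contains $M\times\{0\}$ and hence $(c,0)$, this is clear unless $0<u(c,-\varepsilon)<1$.

In that case $u$ is nonconstant on $V\times\{0\}$. By Lemma 5.1 there is $v\in M$ with $u(v,0)\le-1$ or $u(v,0)\ge2$. The midpoint $\bar m$ of $(v,0)$ and $(c,-\varepsilon)$ then satisfies the disjunction. Choose $v_1,v_2\in M$ with $v+v_1+v_2=3c$. Then

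$$(c,-\varepsilon/4)=\tfrac12\bar m+\tfrac14(v_1,0)+\tfrac14(v_2,0)\in K^u.$$

By induction, $(c,-4^{-j-1})\in\mathrm{SC}^j(Q)$ for all $j$.

If $4^kz$ is an integer variable, the same argument covers every $u$ that is nonconstant on $V\times\{0\}$. The other integral functions depend only on $z$, and take an integer value at $(c,-4^{-j-1})$ for $j<k$. So the induction continues up to $j=k$. $\square$

A rational positive definite form is a sum of squares of rational linear forms. Hence all three sets can be written as in (1) with rational data.

## 6 Lorentz cones and convex quadratic sets

We finally show that Theorem 4.5(ii) does not extend to cones, even when $A$ is an identity matrix.

**Theorem 6.1** *The set $Q=\{(x,z)\in\mathbb R^3\times\mathbb R:(x_1-\frac12,x_2,x_3,z)\in L^4\}$, with $x$ integer and $z$ continuous, has infinite split rank.*

*Proof.* After a translation, $Q=\{z\ge|x|\}$, and we require $x_1-\frac12,x_2,x_3\in\mathbb Z$. With $\phi$ the golden ratio, introduce the orthonormal coordinates

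$$\xi:=\frac{\phi x_2+x_3}{\sqrt{1+\phi^2}},\qquad\zeta:=\frac{x_2-\phi x_3}{\sqrt{1+\phi^2}}.$$

Since $\xi\zeta=(x_2^2-x_2x_3-x_3^2)/\sqrt5$, we have

$$|\xi\zeta|>\tfrac13\quad\text{for }(x_2,x_3)\in\mathbb Z^2\setminus\{0\}.\tag{8}$$

For $0<\tau<1$ define new coordinates on $\mathbb R^4$ by

$$t:=\tau^3(z+x_1),\quad q:=\frac{z-x_1}{\tau^5}-\frac{2\xi}{\tau^3}+\frac{z+x_1}{\tau},\quad y:=\frac\zeta\tau,\quad w:=\frac\xi\tau-\tau(z+x_1).$$

Then $tq-y^2-w^2=\tau^{-2}(z^2-|x|^2)$ and $\tau\xi=t+\tau^2w$. In particular,

$$Q=\{(t,q,y,w): t,q\ge0,\ tq\ge y^2+w^2\}.$$

The inequality $t+q\ge\frac12$ is valid for $Q_I$. Indeed, a point of $Q_I$ violating it would have $|y|,|w|<\frac14$, so $|\xi\zeta|=|t+\tau^2w|\,|y|<\frac3{16}$. By (8), this gives $\xi=\zeta=0$, and then $q\ge2z\ge1$, a contradiction.

Write $o(s):=(s,s,0,0)$ in the new coordinates. We claim that

$$\mathrm{SC}(o(s)+Q)\supseteq o(111s^{1/5})+Q\qquad\text{for }\tau\le s\le\tfrac1{32}.\tag{9}$$

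Put $K:=o(s)+Q$ and $\sigma:=s^{1/5}\le\frac12$. Let $u$ be a nonconstant integral function. It suffices to find $b\in K$ with $u(b)\in\mathbb Z$ whose coordinates are at most $37\sigma$ in absolute value. Every ray in $b+Q$ starting at $b$ then either stays on one side of the disjunction or reaches the other side, so $b+Q\subseteq K^u$. Moreover $o(111\sigma)\in b+Q$.

Write

$$u=\pi_1(x_1-\tfrac12)+\alpha\xi+\beta\zeta+\pi_0,$$

where $\pi_0,\pi_1\in\mathbb Z$ and $(\alpha,\beta)$ are the $(\xi,\zeta)$-coordinates of an integer vector. Let $u_t,u_y,u_w$ be the coefficients of $t,y,w$ in $u$.

If $|u_t|\ge1/\sigma$ or $|u_w|\ge1/\sigma$, then $u$ takes an integer value on the square

$$\{(s+\sigma+\lambda_1,\ s+\sigma,\ 0,\ \lambda_2):0\le\lambda_1,\lambda_2\le\sigma\}\subseteq K,$$

and we choose $b$ there.

Otherwise consider the vector $(t,q,y,w)=(\tau^3,0,0,-\tau)$. It has $\xi=\zeta=0$ and $x_1=(1+\tau^4)/2$. Evaluating the linear part of $u$ on it gives $|\pi_1|/2\le2\tau/\sigma\le2\sigma^4\le\frac18$. Thus $\pi_1=0$, so $u_t=\alpha/\tau$ and $u_y=\beta\tau$. By (8), we have $|u_tu_y|>\frac13$, and hence $|u_t/u_y|\le3/\sigma^2$. Take

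$$b:=(2s,\ s+36\sigma,\ -2s\,u_t/u_y,\ 0).$$

Then $u(b)=\pi_0$. The third coordinate of $b$ is at most $6\sigma^3$ in absolute value, and $s\cdot36\sigma=(6\sigma^3)^2$, so $b\in K$. This proves (9).

Now fix $k$, and put $s_0:=\tau$ and $s_{j+1}:=111s_j^{1/5}$. For small $\tau$, all of $s_0,\dots,s_k$ lie in $[\tau,\frac1{32}]$. Since $Q\supseteq o(s_0)+Q$, inclusion (9) gives $o(s_k)\in\mathrm{SC}^k(Q)$. This point violates $t+q\ge\frac12$. $\square$

Each inequality $t+q\ge\frac12$ has finite rank by Theorem 4.5(i), but no number of rounds yields all of them. We do not know whether a set (1) with rational data and only two integer variables can have infinite split rank.

## 7 Appendix: Proofs of two lemmas

**Proof of Lemma 2.1.**

(i): If $u^*\circ\rho$ is the restriction of $u$, then $\rho(K^u)\subseteq(K^*)^{u^*}$. Intersect over all $u^*$ and use induction on $k$.

(ii): A convex combination of points of $K$ that lies in $H$ uses only points of $H$. Hence $K^w\cap H=(K\cap H)^w$ for every integral $w$. Every integral function of $X\cap H$ extends to one of $X$, and the claim follows by induction on $k$.

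(iii): The projection of $K$ onto the integer variables is compact, convex and disjoint from $\mathbb Z^p$. It is therefore contained in a rational polytope without integer points. The Chvátal rank of such a polytope is bounded in terms of $p$ by [7] (see also [19, Theorem 23.3]). Chvátal–Gomory cuts are split cuts, so (i) completes the proof. $\square$

**Proof of Lemma 2.3.** We may decrease $\gamma$ to $-\min_Kh$ and scale $h$ so that $\gamma=1$. Put $z:=h+1$. The set $Q$ contains no line. It has the same affine hull as $K$, because the two sets agree near a minimizer of $h$.

We first find coordinates $(y,z)$ on this affine hull in which $C_a\subseteq K\subseteq K_a$. If $K$ is one-dimensional, it is an interval in $z$ from $0$ to some endpoint in $[1,\infty]$. It then equals $Q_a$ for some $a\in[2,4]$.

Otherwise $A$ is injective and the image of $Q$ is not contained in a ray. So this image meets the interior of $L^m$, and $Q$ is the closure of a connected component of $\{F<0\}$, where

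$$F(x):=\sum_{j<m}(Ax-d)_j^2-(Ax-d)_m^2.$$

Let $\omega\ne0$ be a direction along which $z$ is constant. Neither $\omega$ nor $-\omega$ is a recession direction of $Q$, so $A\omega\notin\pm L^m$. Thus the quadratic part of $F$ is positive definite on these directions. Completing the square gives $F=|y|^2-P(z)$ with $\deg P\le2$.

The component belonging to $Q$ lies over a maximal interval on which $P>0$. This interval starts at $0$ and contains $(0,1)$. Scaling $y$ and $F$ so that $P(\frac12)=1$, we obtain $P(z)=az+(4-2a)z^2$ with $0\le a\le4$. Hence $Q=Q_a$ and $C_a\subseteq K\subseteq K_a$. If $Q$ is convex quadratic, its recession cone is at most a ray, which forces $a\ge2$.

On the affine hull of $K$, write the $p$ integer variables as

$$U(y,z)=By+zb+b_0.$$

Let $S$ be the row space of $B$, with orthogonal projection $\Pi$. Let $N\subseteq\mathbb R^p$ be the orthogonal complement of the column space of $(B,b)$. For $\varepsilon>0$ the map

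$$U^*:S\times N\times\mathbb R\to\mathbb R^p,\qquad U^*(y,\tilde y,z):=U(y,z)+\varepsilon\tilde y,$$

is surjective, so $X^*:=(U^*)^{-1}(\mathbb Z^p)$ is a mixed lattice. The kernel of its linear part has dimension at most one, because $B$ is injective on $S$. This dimension is also at most $n-p$, because the kernel consists of continuous directions of $X$. So the new space has dimension at most $\min(n,p+1)$.

Let $K_a^*$ and $C_a^*$ be the standard sets in the new space. For small $\varepsilon$, every integer point of $U^*(C_a^*)$ already lies in the compact set $U(C_a)$. A point of $C_a^*\cap X^*$ therefore has $\tilde y=0$. It then corresponds to a point of $K\cap X$, and so satisfies $z\ge1$. Thus $(K_a^*,X^*,z-1)$ is a standard instance.

The map $\rho(y,z):=(\Pi y,0,z)$ sends $K$ into $K_a^*$, preserves $z$, and satisfies $U^*\circ\rho=U$. Lemma 2.1(i) gives the comparison of ranks. $\square$
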